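# A Short Regret Analysis for Reward Shaping from Confounded Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Potential-based reward shaping lets an online learner exploit upper bounds on the optimal values, which can be computed even from confounded offline data. Li, Zhang and Bareinboim (2025) state a gap-dependent regret bound for such a learner, with horizon factor $H^5$ on a distinguished set of state-action pairs and $H^6$ on the rest. We give a short, self-contained proof that $H^5$ suffices for every pair. The proof subtracts a small allowance from the value error and sums a single recursion over the horizon. The original statement divides by gaps that vanish at optimal actions. We read these as the smallest positive gap, and show that the statement is false if those terms are omitted instead.

## 1. Introduction

Reward shaping supplies a reinforcement learning agent with hints about which states are worth reaching. When the hints are differences of a state potential, they leave the optimal policies intact (Ng et al., 1999). Li et al. (2025) build potentials from confounded offline data by bounding the optimal values from above, and feed them to a variant of the Q-UCB algorithm of Jin et al. (2018). Their main theorem (Thm. 4.5) is a logarithmic regret bound for this variant, called Q-UCB Shaping.

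Existing logarithmic bounds for Q-UCB bound each suboptimality gap by the error of a Q-value, and then control these errors separately for each step of the horizon. Yang et al. (2021) do so with weighted error sums and a dyadic decomposition. Zhang et al. (2025) use recursively defined weights and a further induction over steps. Li et al. (2025) use two clipping lemmas and a visit count for a set of "pseudo-suboptimal" pairs.

This paper avoids these devices. The error of the chosen Q-value bounds the gap *plus* the error of the state value, and the latter is the quantity passed to the preceding step. If both terms are kept, one telescoping sum collects the gaps of all steps. Our contributions are the following.

- We prove a regret bound for Q-UCB Shaping from one recursion (Lem. 3.2, Thm. 3.3). The only outside tools are Hoeffding's inequality and Chebyshev's sum inequality.
- We deduce the theorem of Li et al., including its potential-dependent form, with the smaller horizon factor on all pairs (Corol. 3.4).
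- We show that the terms with zero gap cannot be removed from that theorem (Prop. 2.2).

Related work and credit for the ingredients appear in App. A. Complete proofs are in Apps. B and C.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. There are $S$ states, $A$ actions, and $K$ episodes of length $H$, and $T=KH$. A superscript $k$ on a table denotes its value at the start of episode $k$.

## 2. Challenges of Gap-Dependent Bounds in the Face of Zero Gaps

In a confounded Markov decision process, a fresh unobserved noise at each step may influence the demonstrator's action, the reward and the next state. An online learner does not see this noise, so it faces an ordinary episodic MDP with transition kernels $\mathcal T_h(s,x,\cdot)$. We use the usual setting of Q-UCB, with deterministic rewards $r_h(s,x)\in[0,1]$; signed rewards are discussed in App. C.3. The optimal values satisfy $V^*_{H+1}=0$ and

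$$
Q_h^*(s,x)=r_h(s,x)+\sum_{s'}\mathcal T_h(s,x,s')V^*_{h+1}(s'),\qquad V_h^*(s)=\max_xQ_h^*(s,x).
$$

The gaps are $\Delta_h(s,x)=V_h^*(s)-Q_h^*(s,x)$. We put $\Delta(s,x)=\min_h\Delta_h(s,x)$ and let $\Delta_{\min}$ be the smallest positive value of $\Delta_h(s,x)$. We assume that one exists, since otherwise there is no regret.

The offline data enter the analysis only through the following condition.

**Definition 2.1** (Conservative Optimism; Li et al., 2025). A potential $\phi$ with $\phi_{H+1}=0$ is *conservatively optimistic* if $V_h^*(s)\le\phi_h(s)\le H$ for all $h,s$. We write $\phi_m=\max_{h,s}\phi_h(s)$.

We assume this throughout. In particular, all optimal values and all gaps lie in $[0,\phi_m]$.

### 2.1. Q-UCB Shaping

Fix a constant $c\ge1$ and set

$$
\alpha_t=\frac{H+1}{H+t},\qquad b_t=c\sqrt{\frac{H\phi_m^2\,\iota}{t}},\qquad \iota=\log(2SAT^2).
$$

This $\iota$ corresponds to the choice $p=1/(2T)$ in the proof of Li et al. Since $A\ge2$, we have $1\le\iota\le2\log(SAT)$ and $b_1\ge\phi_m$.

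> **Algorithm 1** (Q-UCB Shaping; Li et al., 2025). Start from $Q_h\equiv0$. Maintain $V_h(s)=\min\{\phi_h(s),\max_xQ_h(s,x)\}$ and $V_{H+1}=0$. At step $h$ of each episode, in state $s$:
> 1. Play $x\in\arg\max_{x'}Q_h(s,x')$ and observe the next state $s'$.
> 2. If this is the $t$-th visit to $(h,s,x)$, update
> $$Q_h(s,x)\leftarrow(1-\alpha_t)Q_h(s,x)+\alpha_t\big[r_h(s,x)+\phi_{h+1}(s')-\phi_h(s)+V_{h+1}(s')+b_t\big].$$

Let $\pi^k$ be the greedy policy of episode $k$ and $(s_h^k,x_h^k)_h$ its trajectory. Then $\operatorname{Regret}(K)=\sum_k(V_1^*-V_1^{\pi^k})(s_1^k)$. Shaping shifts every return by $-\phi_1(s_1^k)$, so regret is the same with shaped or original rewards.

Thm. 4.5 of Li et al. bounds the expected regret by

$$
\mathcal O\Bigg(\sum_{(s,x)\in\operatorname{Sub}_\Delta}\frac{H^5\log(SAT)}{\Delta(s,x)}+\sum_{(s,x)\notin\operatorname{Sub}_\Delta}\frac{H^6\log(SAT)}{\Delta(s,x)}\Bigg).\tag{1}
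$$

Here $\operatorname{Sub}_\Delta$ is their set of pseudo-suboptimal pairs, whose definition we will not need. Their appendix gives a sharper form, with $H^3\phi_m^2$ and $H^4\phi_m^2$ in place of $H^5$ and $H^6$.

Every state has an action with $\Delta(s,x)=0$, so (1) is infinite as printed. One might discard those pairs, or minimize only over the steps at which $x$ is suboptimal. Either way, (1) becomes at most a constant times $H^6\log(SAT)\sum_{\Delta_h(s,x)>0}1/\Delta_h(s,x)$. The following adaptation of an instance of Simchowitz and Jamieson (2019) rules out such a bound.

**Example 1** (Many Successors). Let $H=2$ and $n\ge2$. The states are $o,z_1,\dots,z_n$, the actions are $1,2$, and every episode starts at $o$. Playing $2$ at $o$ in step 1 leads to a uniformly random $z_i$. All other transitions leave the state unchanged. The reward $r_h(s,x)$ is $1$ if $x=h$ and $0$ otherwise, except that $r_1(o,1)=1/n$.

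Then $V_2^*\equiv1$, $V_1^*(o)=1+1/n$, and all optimal actions are unique. The positive gaps are $\Delta_1(o,2)=1/n$ and $2n+1$ gaps equal to $1$, so their reciprocals sum to $3n+1$. The potential $\phi_1=\phi_2\equiv2$ is conservatively optimistic. $\blacksquare$

**Proposition 2.2** (Zero Gaps Cannot Be Omitted). *In Example 1, Algorithm 1 has expected regret at least $n^2\log(SAT)$ for all sufficiently large $K$.*

We therefore use the standard convention of charging zero gaps at $\Delta_{\min}$, and read the denominators of (1) as

$$
\Delta^+(s,x)=\max\{\Delta(s,x),\Delta_{\min}\}.
$$

This leaves every finite term of (1) unchanged and makes the infinite terms finite.

## 3. Efficient Online Learning from a Single Recursion

We first remove the shaping by a change of variables (Wiewiora, 2003). Put $\tilde Q_h(s,x)=Q_h(s,x)+\phi_h(s)$ and $\tilde V_h=V_h+\phi_h$. The greedy actions are unchanged, $\tilde Q_h(s,x)$ starts at $\phi_h(s)$, and

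$$
\begin{aligned}
\tilde Q_h(s,x)&\leftarrow(1-\alpha_t)\tilde Q_h(s,x)+\alpha_t\big[r_h(s,x)+\tilde V_{h+1}(s')+b_t\big],\\
\tilde V_h(s)&=\min\{2\phi_h(s),\max_x\tilde Q_h(s,x)\}.
\end{aligned}\tag{2}
$$

For a sequence $z_1,z_2,\dots$, let $\bar z_t=(1-\alpha_t)\bar z_{t-1}+\alpha_tz_t$ be its running average. No initial value is needed, because $\alpha_1=1$.

Define the value error along the trajectory by

$$
u_h^k=(\tilde V_h^k-V_h^*)(s_h^k),\qquad u_{H+1}^k=0.
$$

When a triple $(h,s,x)$ is fixed, $k_1<k_2<\cdots$ denote the episodes that visit it, and $\bar u_t$ is the running average of $u_{h+1}^{k_1},u_{h+1}^{k_2},\dots$.

**Lemma 3.1** (Value Error Plus Gap). *There is an event $\mathcal E$ of probability at least $1-1/T$ on which all $u_h^k$ are nonnegative and the following holds. If episode $k$ visits $(h,s,x)$ after $t$ earlier visits, then*

$$
u_h^k+\Delta_h(s,x)\le\begin{cases}\phi_m,&t=0,\\ \bar u_t+3b_t,&t\ge1.\end{cases}\tag{3}
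$$

Summing (3) as it stands gives only $\sqrt K$ regret, because the bonuses are not summable. We therefore forgive an error of $\Delta_{\min}/(3H)$ for each remaining step. The total forgiven is at most a third of any positive gap, and it cancels all sufficiently small bonuses. Define

$$
\theta_h=(H+1-h)\frac{\Delta_{\min}}{3H},\qquad w_h^k=(u_h^k-\theta_h)_+,\qquad\gamma_h(s,x)=\Delta_h(s,x)+\frac{\Delta_{\min}}H.
$$

Let $W_h=\sum_kw_h^k$, so that $W_{H+1}=0$, and let $R_h=\sum_k\Delta_h(s_h^k,x_h^k)$.

**Lemma 3.2** (The Recursion). *On $\mathcal E$, for every $h\in[H]$,*

$$
W_h+\frac{R_h}3\le\Big(1+\frac1H\Big)W_{h+1}+29\,b_1^2\sum_{s,x}\frac1{\gamma_h(s,x)}.\tag{4}
$$

The expected regret equals $\mathbb E\sum_hR_h$, so telescoping (4) gives the main result.

**Theorem 3.3** (Regret Bound of Algorithm 1). *For every conservatively optimistic potential and every $K\ge1$,*

$$
\mathbb E[\operatorname{Regret}(K)]\le240\,c^2H\phi_m^2\,\iota\sum_{h,s,x}\frac1{\Delta_h(s,x)+\Delta_{\min}/H}.
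$$

**Corollary 3.4** (The Bound of Li et al.). *Under the same assumptions,*

$$
\mathbb E[\operatorname{Regret}(K)]\le480\,c^2\sum_{s,x}\frac{H^3\phi_m^2\log(SAT)}{\Delta^+(s,x)}\le480\,c^2\sum_{s,x}\frac{H^5\log(SAT)}{\Delta^+(s,x)}.
$$

*In particular, (1) and its potential-dependent form hold with denominators $\Delta^+(s,x)$, whatever the set $\operatorname{Sub}_\Delta$ is.*

The proof uses the cap $2\phi_h$ in (2) only through $2\phi_h\ge V_h^*$. It therefore also covers unshaped Q-UCB, where the initial value, the cap and $\phi_m$ all equal $H$. With $Z_{\rm opt}$ the set of triples of zero gap, it bounds the expected regret of that algorithm by

$$
\mathcal O\Bigg(\sum_{\Delta_h(s,x)>0}\frac{H^3\log(SAT)}{\Delta_h(s,x)}+\frac{H^4|Z_{\rm opt}|\log(SAT)}{\Delta_{\min}}\Bigg).\tag{5}
$$

Thus the factor $H^5$ in (1) is available without shaping. In our bound, the benefit of a good potential is that $\phi_m^2$ replaces $H^2$.

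## 4. Conclusion

The gap-dependent regret of Q-UCB Shaping follows from one recursion on thresholded value errors. Keeping the gap and the value error in the same inequality removes the need for weights, dyadic scales and visit counts. It also saves at least one factor of $H$ outside the pseudo-suboptimal set. We do not claim that the resulting powers of $H$ are optimal.

## A. Related Work

**Reward Shaping.** Potential-based shaping is due to Ng et al. (1999). Wiewiora (2003) showed that it amounts to a change of initialization, which is the step leading to (2). The algorithm and the conservative optimism condition are those of Li et al. (2025).

**Regret Analysis of Q-UCB.** The learning rate, its properties (Lem. B.1), the optimism argument in Lem. 3.1, and summation with the factor $1+1/H$ come from Jin et al. (2018). We reprove what we use.

Yang et al. (2021) obtained the first logarithmic bound, $\mathcal O(H^6SA\log(SAT)/\Delta_{\min})$. The closest result to (5) is that of Zhang et al. (2025), whose simplified bound has $H^5$ in both terms and an additive $SAH^3$. Their full bound uses a separate minimum gap for each step, a refinement that (5) does not contain. Zhang et al. (2026) extend that framework to variance-based bonuses.

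**Clipping.** The idea of discarding bonuses below order $\Delta_{\min}/H$, at the cost of a fraction of each gap, is due to Simchowitz and Jamieson (2019). It was refined by Dann et al. (2021). Xu et al. (2021) and Golowich and Moitra (2021) use clipped auxiliary value functions for other model-free algorithms. Cao and Krishnamurthy (2020) clip inside the recursion of Jin et al., and their tabular bound retains a $\sqrt{SK}$ term.

Our allowance $\theta_h$ is a form of this idea. What we add is to apply it directly to the realized value error while keeping the gap on the left of (3). This gives the closed recursion (4).

## B. Useful Results for Proofs

**Lemma B.1** (Running Averages).

*(a) We have $\bar z_t=\sum_{i\le t}\alpha_t^iz_i$, with deterministic weights $0\le\alpha_t^i\le2H/t$ that sum to $1$.*

*(b) We have $b_t\le\bar b_t\le2b_t$.*

*(c) If all $z_t\ge0$, then $\sum_{t\le n}\bar z_t\le(1+1/H)\sum_{t\le n}z_t$.*

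*Proof.* (a) The weights are $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. They sum to $1$ because a constant sequence is its own running average. Since $\alpha_t^{i+1}/\alpha_t^i=(H+i)/i$, they increase with $i$, and the largest is $\alpha_t\le2H/t$.

(b) The $b_i$ decrease, so $\bar b_t\ge b_t$. The weights increase, so Chebyshev's sum inequality gives $\bar b_t\le\frac1t\sum_{i\le t}b_i\le2b_t$.

(c) Summing $(H+t)\bar z_t=(t-1)\bar z_{t-1}+(H+1)z_t$ over $t\le n$ gives

$$
H\sum_{t\le n}\bar z_t+n\bar z_n=(H+1)\sum_{t\le n}z_t.\qquad\square
$$

## C. Proof Details

### C.1. Value Error Plus Gap Proof (Lem. 3.1)

For each triple $(h,s,x)$, draw independent successors $s_1',s_2',\dots$ from $\mathcal T_h(s,x,\cdot)$ in advance, and use $s_i'$ on the $i$-th visit. This does not change the law of the run. The variables

$$
\xi_i=r_h(s,x)+V_{h+1}^*(s_i')-Q_h^*(s,x)
$$

are independent, have mean zero, and lie in an interval of length $\phi_m$. Lem. B.1(a) gives $\sum_i(\alpha_t^i)^2\le2H/t$, so Hoeffding's inequality yields

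$$
P(|\bar\xi_t|>b_t)\le2\exp\Big(-\frac{2b_t^2}{\phi_m^2\cdot2H/t}\Big)=2e^{-c^2\iota}\le\frac1{SAT^2}.
$$

Let $\mathcal E$ be the event that $|\bar\xi_t|\le b_t$ for all triples and all $t\in[K]$. A union bound over these $SAT$ cases gives $P(\mathcal E)\ge1-1/T$.

If $(h,s,x)$ has been visited $t\ge1$ times before episode $k$, then (2) gives

$$
(\tilde Q_h^k-Q_h^*)(s,x)=\bar u_t+\bar\xi_t+\bar b_t.
$$

On $\mathcal E$, this lies in $[\bar u_t,\ \bar u_t+3b_t]$ by Lem. B.1(b). If $t=0$, the left side equals $\phi_h(s)-Q_h^*(s,x)\in[0,\phi_m]$.

Suppose $u_{h+1}^k\ge0$ for all $k$, as is the case for $h=H$. The two lower bounds give $\tilde Q_h^k\ge Q_h^*$ at every pair. Since also $2\phi_h\ge V_h^*$, we get $\tilde V_h^k\ge V_h^*$, and hence $u_h^k\ge0$. By backward induction, all $u_h^k$ are nonnegative.

Finally, at $(s,x)=(s_h^k,x_h^k)$ the action is greedy, so

$$
u_h^k+\Delta_h(s,x)=\tilde V_h^k(s)-Q_h^*(s,x)\le(\tilde Q_h^k-Q_h^*)(s,x).
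$$

The two upper bounds now give (3). $\square$

### C.2. Recursion Proof (Lem. 3.2)

Fix $(h,s,x)$ and abbreviate $\Delta=\Delta_h(s,x)$ and $\gamma=\gamma_h(s,x)$. Let $\bar w_t$ be the running average of $w_{h+1}^{k_1},w_{h+1}^{k_2},\dots$. Consider a visit in episode $k$ that follows $t$ earlier visits.

If $t=0$, then $w_h^k+\Delta/3\le u_h^k+\Delta\le\phi_m$. If $t\ge1$, then

$$
\begin{aligned}
w_h^k+\frac\Delta3&\le\Big(u_h^k-\theta_h+\frac{2\Delta}3\Big)_+\\
&\le\Big(\bar u_t-\theta_{h+1}+3b_t-\frac\gamma3\Big)_+\\
&\le\bar w_t+\Big(3b_t-\frac\gamma3\Big)_+.
\end{aligned}\tag{6}
$$

The first line is an equality when $\Delta=0$. When $\Delta>0$, it holds because $\theta_h\le\Delta/3$ and $w_h^k\le u_h^k$. The second line is (3), together with $\theta_h=\theta_{h+1}+\Delta_{\min}/(3H)$. The third follows by averaging $u_{h+1}^{k_i}-\theta_{h+1}\le w_{h+1}^{k_i}$.

The last term of (6) is summable:

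$$
\sum_{t\ge1}\Big(3b_t-\frac\gamma3\Big)_+\le\int_0^\infty\Big(\frac{3b_1}{\sqrt t}-\frac\gamma3\Big)_+dt=\frac{27b_1^2}\gamma.
$$

Also $\phi_m\le2b_1^2/\gamma$, since $\gamma\le2\phi_m$ and $\phi_m\le b_1$. Summing over all visits to the triple and applying Lem. B.1(c), we obtain

$$
\sum_i\Big(w_h^{k_i}+\frac\Delta3\Big)\le\Big(1+\frac1H\Big)\sum_iw_{h+1}^{k_i}+\frac{29b_1^2}\gamma.
$$

Each episode visits exactly one pair at step $h$, so summing over $(s,x)$ gives (4). $\square$

### C.3. Regret Bound Proof (Thm. 3.3 and Corol. 3.4)

Put $\Gamma=\sum_{h,s,x}1/\gamma_h(s,x)$ and $R=\sum_hR_h$. Multiply (4) by $(1+1/H)^{h-1}\in[1,e]$ and sum over $h$. The terms $W_2,\dots,W_H$ cancel, so on $\mathcal E$,

$$
W_1+\frac R3\le29e\,b_1^2\,\Gamma.\tag{7}
$$

By the Bellman equation, $\Delta_h(s_h^k,x_h^k)$ is the conditional mean of $V_h^*(s_h^k)-r_h(s_h^k,x_h^k)-V_{h+1}^*(s_{h+1}^k)$. Summing over $h$ and $k$ shows that $\mathbb E[\operatorname{Regret}(K)]=\mathbb E[R]$. Outside $\mathcal E$ we use $R\le T\phi_m$. Since $\phi_m\le2b_1^2\Gamma$,

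$$
\mathbb E[\operatorname{Regret}(K)]\le87e\,b_1^2\Gamma+\phi_m\le240\,b_1^2\Gamma.
$$

As $b_1^2=c^2H\phi_m^2\iota$, this is Thm. 3.3.

For the corollary, note that $\gamma_h(s,x)\ge\Delta^+(s,x)/H$ for each $h$. Hence $\Gamma\le H^2\sum_{s,x}1/\Delta^+(s,x)$. Now use $\iota\le2\log(SAT)$ and $\phi_m\le H$. $\square$

*Signed rewards.* The argument of Li et al. uses $V^*\ge0$ in its concentration step, and gaps of at most $H$ on its failure event. These two conditions suffice here too, even if some rewards are negative. A first visit then costs at most $2H\le4H^2/\gamma$, and the failure event contributes at most $H$. Nothing else changes, so Thm. 3.3 and Corol. 3.4 hold with $\phi_m$ replaced by $H$ and a larger absolute constant.

### C.4. Zero Gap Proof (Prop. 2.2)

This proof is not needed for the upper bound. In Example 1, $V_2^*$ is constant, so every $\xi_i$ vanishes and (7) holds surely. With $n$ and $c$ fixed, it gives $W_1=\mathcal O(\log K)$.

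Let $m=\lfloor c^2n^2\iota\rfloor$. Since $b_t=c\sqrt{8\iota/t}$, we have $b_{2m}\ge2/n$. Let $G$ be the event that no $z_i$ occurs more than $2m$ times among the first $nm$ pre-drawn successors of $(1,o,2)$. Each count has mean $m$ and variance at most $m$, so Chebyshev's inequality gives $P(G)\ge1-n/m$.

Suppose that $G$ holds and that $(1,o,2)$ is visited at most $nm$ times in the whole run. Then every $z_i$ is reached at most $2m$ times. So $\tilde Q_2^k(z_i,2)$ is either its initial value $2$, or $1+\bar b_t$ with $t\le2m$. In both cases it is at least $1+2/n$.

By (2), the same lower bound holds in turn for $\tilde V_2^k(z_i)$, $\tilde Q_1^k(o,2)$ and $\tilde V_1^k(o)$, in every episode. Thus $u_1^k\ge1/n$. As $\theta_1=1/(3n)$, we get $W_1\ge2K/(3n)$. This contradicts $W_1=\mathcal O(\log K)$ once $K$ is large.

For large $K$, the event $G$ therefore forces more than $nm$ visits to a triple of gap $1/n$. Using $\iota\ge\log(SAT)+1$ and $n\ge2$, we conclude that

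$$
\mathbb E[\operatorname{Regret}(K)]\ge m\Big(1-\frac nm\Big)\ge n^2\iota-n-1\ge n^2\log(SAT).\qquad\square
$$
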